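# Depth and Feedback Determine the Size of Equilibrium Policies in Graphical Multi-Agent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical multi-agent MDP has a short description, but the policy tables of its self-interested agents grow exponentially with their numbers of ancestors. We determine, for every dependency graph of bounded in-degree, how much of this growth remains when policies may be arbitrary circuits and need only be in approximate equilibrium. Two parameters decide the matter: the length $d$ of the longest directed path, and the largest number $k$ of ancestors of an agent that lies on a cycle. With $q$ states and $\alpha$ actions per agent, circuits of size $(\log\alpha)^{O(d)}q^k$, times a polynomial, always suffice. Under standard complexity assumptions, both exponents are optimal up to constant factors on every graph. Consequently, equilibria of polynomial size exist exactly when $k=O(1)$ and $d=O(\log n/\log\log n)$, where $n$ is the number of agents. They can be found in polynomial time exactly when the graphs are also acyclic.

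## 1. Introduction

When each agent in a stochastic environment is influenced by only a few others, the joint problem can be described by a dependency graph and one small table per agent. Dolgov and Durfee [8] introduced such a model with one-way influences. They asked whether its solutions can be as compact as its description, and whether they can be computed efficiently. They found that a self-interested agent must, in general, observe all of its ancestors, and that a member of a team must observe its whole connected component.

These results measure a policy by the set of agents it observes. However, a function of many variables can still have a short program, so the two questions remain open for representations other than tables. They also remain open for approximate solutions, which [8] sets aside.

Other work gives partial answers. Some factored MDPs have no small policy circuits unless complexity classes collapse [2, 18], but those constructions choose their own graphs. Stationary equilibria of flat stochastic games are PPAD-hard to compute [6, 9, 11], but in a flat game the solution is never much larger than the problem. Policies that observe only a neighborhood are nearly optimal under additional hypotheses on the interactions [21, 23]. Classifications by graph are known for deterministic planning [5] and for pure equilibria of one-shot games [15]. We know of none for stochastic games.

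We give such a classification, and it answers both questions for self-interested agents. The number of ancestors turns out to govern only exact solutions. For approximate solutions, an acyclic graph costs an exponential in its depth, and ancestors become expensive only when they feed a cycle. For example, take a complete binary tree of $n$ agents with boundedly many actions, directed toward its root. The root's table is exponential in $n$, yet an approximate equilibrium can be built in polynomial time. One edge from the root back to a parent makes every representation exponential again.

Our algorithm nests a variant of the sparse sampling method of Kearns, Mansour and Ng [16], which was earlier applied to finite-horizon games over joint actions [17]. The matching lower bound for depth makes a chain of agents carry out the sum-check protocol [20] by betting on one another's future actions. The idea of eliciting a computation through payments comes from rational proofs [3].

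## 2. Preliminaries

In this section, we recall the model and say how the size of a solution is measured.

### 2.1. Graphical Multi-Agent MDPs

A *graphical MMDP* [8] has $n$ agents, which are the vertices of a directed graph $G$ without loops. Each edge is transition-related, reward-related, or both. Agent $m$ has a finite state set $\mathcal S_m$ and a finite action set $\mathcal A_m$. Its next state is drawn, independently of the other agents' next states, from a distribution that depends on its state, its action, and the states of its transition-related parents. Its reward $R_m\in[0,1]$ depends on its state and the states of its reward-related parents. A problem *on* $G$ need not use every edge.

The problem is given by explicit tables of total length $N$, with rational rewards and dyadic probabilities. We write $q=\max(2,\max_m|\mathcal S_m|)$ and $\alpha=\max(4,\max_m|\mathcal A_m|)$. Logarithms are to base 2.

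We fix a rational discount factor $\gamma\in(0,1)$, a bound $\Delta$ on the number of parents of an agent, and an accuracy $\varepsilon>0$. Hidden constants may depend on these, but never on $G$.

Let $\mathcal E_m^-$ consist of $m$ and all agents from which $m$ is reachable.

**Definition 1** *The* depth *$d$ of $G$ is the largest number of agents on a simple directed path. The* feedback size *$k$ is the largest value of $|\mathcal E_m^-|$ over agents $m$ on directed cycles, with $k=0$ if $G$ is acyclic.*

### 2.2. Policies and Their Size

A stationary policy $\pi_m$ maps joint states to distributions on $\mathcal A_m$. Agents randomize independently. Let $V_m^\pi(i)$ be the expected discounted reward of $m$ from joint state $i$ under the profile $\pi$.

**Definition 2** *A stationary profile $\pi$ is an* $\varepsilon$-equilibrium *if, from every joint state $i$, no agent $m$ can obtain more than $V^\pi_m(i)+\varepsilon$ by changing its own policy. The* size *of $\pi$ is the least total size of Boolean circuits that read the joint state and fair random bits and output actions distributed according to the $\pi_m$.*

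The requirement at every state is the approximate form of the uniform optimality used in [8]. States and actions are named by bit strings, and in our constructions a tuple is named by concatenating its fields. Any representation from which actions can be drawn efficiently converts to a small circuit, so our lower bounds apply to all such representations.

We use the following fact from [8].

**Observation 1** *Suppose that every agent $l\in\mathcal E_m^-\setminus\{m\}$ has a stationary policy that depends only on the states of $\mathcal E_l^-$. Then $m$ faces an MDP on the states of $\mathcal E_m^-$. An $\varepsilon$-optimal policy for this MDP is an $\varepsilon$-best response in the full problem, whatever stationary policies the remaining agents use.*

Indeed, the optimal value function of the smaller MDP satisfies the Bellman equation of the full one.

## 3. Properties of Equilibrium Policies

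We now state the main results and develop the tool on which their lower bounds rest.

### 3.1. Assumptions

The upper bounds are unconditional. The lower bounds use three standard hypotheses.

**Assumption 1**

1. *3-SAT on $\nu$ variables requires circuits of size $2^{\Omega(\nu)}$ for all large $\nu$.*
2. *Some language in $\mathrm E=\mathrm{DTIME}(2^{O(\ell)})$ requires circuits of size $2^{\Omega(\ell)}$ for all large input lengths $\ell$.*
3. *PPAD-complete problems have no randomized polynomial-time algorithm.*

The first is the nonuniform exponential time hypothesis (cf. [12]), and the second is the hypothesis of [13]. Both extend to randomized circuits with bounded error, since randomness can be removed at the cost of a factor polynomial in the input length [1].

### 3.2. Classification

Below, $\varepsilon_0>0$ depends only on $\gamma$, and $\alpha_0$ and $q_0$ are constants.

**Theorem 1** *Let $G$ have depth $d$ and feedback size $k$.*

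1. *Every problem on $G$ has an $\varepsilon$-equilibrium of size*
$$\mathrm{poly}(N)\,(\log\alpha)^{O(d)}\,q^{k}.\tag{1}$$
*If $G$ is acyclic, one can be constructed in time $\mathrm{poly}(N)(\log\alpha)^{O(d)}$.*
2. *Let $\varepsilon\le\varepsilon_0$, $d\ge6$ and $\alpha\ge\alpha_0$. Under Assumption 1.1, there is a problem on $G$, with at most $\alpha$ actions and $(\alpha\, d^{\log\log\alpha})^{O(1)}$ states per agent, all of whose $\varepsilon$-equilibria have size $(\log\alpha)^{\Omega(d)}$.*
3. *Let $\varepsilon\le\varepsilon_0$, $k>0$ and $q\ge\max(k^3,q_0)$. Under Assumption 1.2, there is a problem on $G$, with at most four actions and $q$ states per agent, all of whose $\varepsilon$-equilibria have size $q^{\Omega(k)}$.*

**Theorem 2** *Let $\varepsilon\le\varepsilon_0$, and let $\mathcal G$ be any class of dependency graphs of in-degree at most $\Delta$. Under Assumption 1, the following hold for problems on graphs in $\mathcal G$.*

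1. *They have $\varepsilon$-equilibria of size $\mathrm{poly}(N)$ iff $k=O(1)$ and $d=O(\log n/\log\log n)$ on $\mathcal G$.*
2. *Circuits for an $\varepsilon$-equilibrium can be found in randomized polynomial time iff every graph in $\mathcal G$ is acyclic and $d=O(\log n/\log\log n)$ on $\mathcal G$.*

*If the number of actions is bounded by a constant that is at least $\alpha_0$, both statements hold with $d=O(\log n)$ instead.*

### 3.3. Forecasting Games

A lower bound for every graph must cope with reward-related edges, across which an agent cannot copy any data. Information must then be carried by incentives, and an approximate equilibrium follows incentives imperfectly. The next definition deals with both difficulties.

**Definition 3** *A* forecasting game *on $G$ is played in rounds. Each agent $m$ has a finite Markov chain with dyadic probabilities and states $x_m\in X_m$. The chains are independent of each other and of the actions. The* score *of $m$ for a round is*
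$$f_m(x_m,a_m,a_{\mathcal N})+g_m(a_m,a'_{\mathcal N}),$$
*where $a_m$ is its action, and $a_{\mathcal N}$ and $a'_{\mathcal N}$ are its parents' actions in this round and the next. Here $f_m$ is rational with $|f_m|\le3$, and $g_m\in\{0,1\}$. Agent $m$ is a* bettor *if $g_m\not\equiv0$. A* position *consists of the joint chain state $x$ and the previous actions of the bettors.*

A profile assigns a mixed action to each agent at each position. Given a profile, each action has an expected score for the current round. We call an action *bad* at a position if its expected score is at least $1/8$ below that of some other action. Put $\delta=1/100$. A profile is *sound* if every agent, at every position, gives its bad actions total probability at most $\delta$.

**Proposition 1** *There is an $\varepsilon_0>0$, depending only on $\gamma$, with the following property. Every forecasting game on $G$ can be implemented by a graphical MMDP on $G$, with the same actions and $O(|X_m|(\alpha+1)^{\Delta+2})$ states for agent $m$, so that positions are joint states and every $\varepsilon_0$-equilibrium is sound.*

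**Proof:** Choose $\tau\ge3$ with $\beta=\gamma^\tau\le1/20000$. A round lasts $\tau$ steps. The state of $m$ contains a phase modulo $\tau$, the chain state $x_m$, and fields for its latest action, its preceding action, and its parents' actions. Actions matter only in phase 0.

- On leaving phase 0, the agent moves its latest action to the field for the preceding one and records its new action.
- On leaving phase 1, it copies the new actions of its transition-related parents.
- In phase 2, it receives $(3+\beta f_m+g_m)/7$, where $f_m$ refers to this round and $g_m$ settles the previous round's bet. The parents' actions are read from the copies or from the states of reward-related parents.
- On leaving phase 2, its chain takes a step. All action fields are erased, except the latest action of a bettor.

All other rewards are zero, and table entries not specified above are arbitrary. Positions are thus joint states in phase 0. From a position in which $m$'s recorded action is $u_m$, its value is
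$$\text{const}+\frac{\gamma^2}{7}\,\mathbb E\,g_m(u_m,a_{\mathcal N})+\frac{\gamma^2\beta}{7}\,\mathbb E\sum_{r\ge0}\beta^r\,\mathrm{score}_m(r).$$

The second term does not depend on $m$'s current action, because moves are simultaneous. The part of the sum with $r\ge1$ lies in an interval of length $7\beta/(1-\beta)$. Suppose that $m$ plays bad actions with probability $p$. By switching once to an action of highest expected score, it gains at least
$$\frac{\gamma^2\beta}{7}\Big(\frac p8-\frac{7\beta}{1-\beta}\Big).$$
If this is at most $\varepsilon_0=\gamma^2\beta/11200$, then $p\le 1/200+56\beta/(1-\beta)\le\delta$. ■

Soundness keeps errors from accumulating. Suppose that a non-bettor scores one point for matching a parent, and that the parent plays a certain action with probability at least $1-\delta$. Then every other action of the child is bad, so the child also errs with probability at most $\delta$. The same bound therefore holds along a relay of any length.

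In the games below, agents that are not mentioned have one chain state and one action.

## 4. Maximizing Own Welfare

We first prove the upper bound, and then the lower bounds for paths and for cycles.

### 4.1. Nested Sampling

An agent that is not on a cycle cannot influence its ancestors. It can therefore use one set of samples of their future to evaluate all of its own states and actions.

**Proposition 2** *In the setting of Observation 1, suppose that $m$ is not on a cycle. Then $m$ has an $\varepsilon$-optimal stationary policy whose every decision uses $B=(\log\alpha)^{O(1)}$ sampled transitions of its ancestors and $\mathrm{poly}(N)$ further operations.*

**Proof:** Write a state as $(e,i)$, where $e$ is the joint state of $\mathcal E_m^-\setminus\{m\}$ and $i\in\mathcal S_m$. Let $V^*$ and $Q^*$ be the optimal value functions, and put $L=1/(1-\gamma)$.

Starting from the current $e$, grow a tree of height $H$ in which each internal node $v$ has $W$ independent successors of its state $e_v$. Put $\widehat V_v=0$ at the leaves. At internal nodes compute, for all $i$ and $a$,
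$$\widehat Q_v(i,a)=R_m(e_v,i)+\frac\gamma W\sum_{v'\text{ child of }v}\ \sum_j P_m(j\mid e_v,i,a)\,\widehat V_{v'}(j),$$
and set $\widehat V_v(i)=\max_a\widehat Q_v(i,a)$. The policy plays a maximizing action at the root.

Let $b_h$ be the largest value of $|\mathbb E[\widehat V_v(i)\mid e_v=e]-V^*(e,i)|$ over $e$ and $i$, for a node of height $h$. Thus $b_0\le L$. For fixed $e_v$, $i$ and $a$, the $W$ inner sums are independent, identically distributed, and lie in $[0,L]$. Hoeffding's maximal inequality over the actions gives
$$\mathbb E\max_a|\widehat Q_v(i,a)-Q^*(e_v,i,a)|\le\gamma(\eta+b_{h-1}),\qquad \eta=L\sqrt{\frac{\ln(2\alpha)}{2W}}.\tag{2}$$

Hence $b_h\le\gamma(\eta+b_{h-1})$, and at the root (eq. 2) is at most $L(\eta+\gamma^H)$. At every state, the expected $Q^*$-value of the chosen action is therefore within $2L(\eta+\gamma^H)$ of $V^*$. Summing over time, the policy loses at most $2L^2(\eta+\gamma^H)$. It suffices to take $H=O(1)$ and $W=O(\log\alpha)$, and then $B\le HW^H$. ■

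**Proof of Theorem 1.1:** Let the *core* be the union of the sets $\mathcal E_m^-$ over agents $m$ on cycles. It is closed under taking ancestors, and $|\mathcal E_m^-|\le k$ for each of its members.

Process the strongly connected components of the core in topological order. Once the earlier policies are fixed, the agents in the component of $m$ play a finite discounted stochastic game on the states of $\mathcal E_m^-$. Every such game has a stationary profile that is an equilibrium from all states [10]. By Observation 1, we obtain exact best responses for the whole core, in tables with at most $q^k$ rows.

Now round each row to a dyadic distribution within total variation $\zeta=\varepsilon/(2kL^2)$. The transition law on $\mathcal E_m^-$ changes by at most $k\zeta$. So the value of $m$ and its best-response value each change by at most $k\zeta L^2$, and the rounded policies are $\varepsilon$-best responses. Each has a circuit of size $\mathrm{poly}(N)q^k$.

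Process the remaining agents in topological order, giving each the policy of Proposition 2. To sample a transition of its ancestors, the agent runs each of their policy circuits on fresh random bits and then samples from their transition tables. These samples have exactly the law that the agent faces in play. Hence every agent is within $\varepsilon$ of a best response, regardless of its depth.

It remains to bound the recursion. The *level* of a non-core agent is the largest number of non-core agents on a path ending at it. Let $t_j$ be the largest total number of calls to the procedure of Proposition 2 in one decision at level $j$. A non-core ancestor at level $j-r$ is within distance $r$, so there are at most $(\Delta+1)^r$ such ancestors. Therefore
$$t_j\le1+B\sum_{r=1}^{j-1}(\Delta+1)^r\,t_{j-r}.$$
With $K=4B(\Delta+1)$, induction gives $t_j\le1+K^jB/(4B-1)\le K^j$.

Each call costs $\mathrm{poly}(N)q^k$ apart from its recursive calls, and $K=(\log\alpha)^{O(1)}$. This proves (eq. 1). If $G$ is acyclic, the core is empty and the circuits are written down directly. ■

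The resulting policies may still read the states of all ancestors, as the analysis in [8] suggests they must. The saving comes from processing those states without a table.

### 4.2. Acyclic Dependency Graphs

The base $\log\alpha$ in (eq. 1) came from a maximal inequality, so one might expect a better algorithm to remove it. We show that it is already necessary on a single path.

Call a CNF formula *sparse* if each clause has one to three literals and each variable occurs at most three times.

**Observation 2** *Under Assumption 1.1, computing the parity of the number of solutions of a sparse formula on $\nu$ variables requires bounded-error circuits of size $2^{\Omega(\nu)}$ for all large $\nu$.*

**Proof:** We use three known results.

- For every $\xi>0$, a 3-CNF on $\mu$ variables can be rewritten, in time $2^{\xi\mu}\mathrm{poly}(\mu)$, as a disjunction of at most $2^{\xi\mu}$ 3-CNFs with $O(\mu)$ clauses each [12].
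- Requiring a pairwise independent hash of random output length to vanish leaves a satisfiable formula with exactly one solution, with probability $\Omega(1/\mu)$ [22].
- Pairwise independent hash functions can be computed by circuits of size $O(\mu)$ [14].

After sparsifying and hashing, introduce a variable for each gate. Then replace each repeated variable by copies joined in a cycle of implications. These two steps preserve the number of solutions and give sparse formulas on at most $C\mu$ variables, where $C$ depends on $\xi$. Fresh variables with unit clauses pad them to any larger number $\nu$.

A parity circuit of size $s$ thus gives a circuit for 3-SAT on $\mu=\lfloor\nu/C\rfloor$ variables of size $2^{O(\xi\mu)}\mathrm{poly}(\mu)\,s$. Taking $\xi$ small enough proves the claim. ■

**Proof of Theorem 1.2:** Put $\alpha_0=2^{128}$, and let $b\ge1$ be the largest integer with $32\cdot4^b\le\log\alpha$. Put $t=\lfloor(d-1)/5\rfloor$ and choose a path
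$$m_1\to\dots\to m_t\to l_0\to l_1\to\dots\to l_{4t}.$$
We construct one forecasting game on this path in which $l_{4t}$ computes the parity of Observation 2 for $\nu=tb$. The formula will be part of the state.

*Arithmetization.* Let $F$ be the field with $2^{2b+3}$ elements, and identify a subset $I\subset F$ with $\{0,1\}^b$. Divide the variables into $t$ blocks of size $b$, and represent block $j$ by $r_j\in F$. For a literal on block $j$, let $\varphi(r_j)$ be the polynomial of degree below $2^b$ that, on $I$, equals 1 where the literal is false and 0 where it is true. Represent a clause by $1-\prod\varphi$, with the product taken over its literals.

There are at most $3tb$ clauses. Arrange them in order into $3t$ batches with room for $b$ clauses each, so that a batch has $3b$ slots for literals. Let $\Psi_s$ be the product of the clause polynomials in batch $s$, and let $\Psi=\prod_s\Psi_s$. The degree of $\Psi$ in each $r_j$ is at most $\Lambda=3b2^b\le|F|/2$. Since $F$ has characteristic 2, the sum of $\Psi$ over $I^t$ is the required parity.

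*Chains.* Each agent has a counter $c$ that rises by one per round and stops at $4t$. Agent $m_j$ stores the batches, slots and signs of the occurrences of its block, and these never change. It also stores $r_j$, which is redrawn uniformly from $F$ when $c$ goes from $j-1$ to $j$. Agent $l_0$ stores the number of clauses.

Consider only chain states $x$ whose counters agree and whose fixed data encode a sparse formula. Define
$$\mathrm{val}(x)=\begin{cases}\sum_{\xi\in I^{t-c}}\Psi(r_1,\dots,r_c,\xi),&c\le t,\\[2pt] \prod_{s>c-t}\Psi_s(r_1,\dots,r_t),&c\ge t.\end{cases}$$
The *signal* of $x$ is a pair $(\rho(x),\kappa(x))$. Here $\rho=r_c$ if $1\le c\le t$, and $\rho=0$ otherwise. Likewise, $\kappa=\Psi_{c-t+1}(r_1,\dots,r_t)$ if $t\le c<4t$, and $\kappa=1$ otherwise.

If $c<4t$, there is a polynomial $p_x$ of degree at most $\Lambda$ such that every successor $x'$ satisfies $\mathrm{val}(x')=p_x(\rho(x'))$. For $c<t$ it is the partial sum with $r_{c+1}$ left free, and $\rho(x')$ is uniform. For $c\ge t$ it is a constant, and $\rho(x')=0$. Put
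$$\mathrm{out}(c,p,\kappa)=\begin{cases}\sum_{\xi\in I}p(\xi),&c<t,\\ \kappa\,p(0),&t\le c<4t,\\ 1,&c=4t.\end{cases}$$
Then $\mathrm{val}(x)=\mathrm{out}(c,p_x,\kappa(x))$, with $p_x$ arbitrary when $c=4t$.

*Delivering the signal.* An action of $m_j$ is a vector in $F^{3b+1}$, with one entry per slot and one for $\rho$. The agent scores one point for repeating its predecessor's vector with the following changes. If $c=j$, it puts $r_j$ in the last entry. If $t\le c<4t$, it puts $\varphi(r_j)$ in each slot of batch $c-t+1$ that holds one of its literals. Agent $m_1$ starts from $(1,\dots,1,0)$.

In a sound profile, induction on $j$ shows that $m_j$ plays the intended vector with probability at least $1-\delta$. The signal is a function of $m_t$'s intended vector and the chain state of $l_0$.

*Bets.* An action of $l_j$ is a tuple $(\rho,\kappa,p,y)$ of three field elements and a polynomial $p$ of degree at most $\Lambda$. We set $f=2$ if $(\rho,\kappa)$ equals the signal indicated by the predecessor's action and $y=\mathrm{out}(c,p,\kappa)$. Otherwise $f=0$. For $j\ge1$, we set $g=1$ exactly when $p(\rho')=y'$, where $\rho'$ and $y'$ come from the next action of $l_{j-1}$. Agent $l_0$ does not bet.

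Call an action *proper* at $x$ if it contains the true signal and satisfies $y=\mathrm{out}(c,p,\kappa)$. Call it *correct* if, in addition, $y=\mathrm{val}(x)$. Suppose that the predecessor indicates the true signal with probability at least $1-\delta$. Then proper actions score at least $2(1-\delta)$ in expectation, and the others at most $2\delta+1$. By induction on $j$, improper actions are bad for every $l_j$.

We claim that, when $c\ge4t-j$, all incorrect actions of $l_j$ are bad at every position over $x$. If $c=4t$, proper actions are correct and we are done. Otherwise $j\ge1$, and by induction $l_{j-1}$ is correct with probability at least $1-\delta$ at every possible next position.

All proper actions have the same expected $f$. The one with $p=p_x$ wins its bet with probability at least $1-\delta$. Now consider a proper but incorrect action. If $c<t$, then $p\ne p_x$, and the two agree at a uniform point with probability at most $1/2$. If $c\ge t$, then $p(0)\ne p_x(0)$. In both cases the action wins with probability at most $1/2+\delta$, so it is bad. This proves the claim.

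*Counting.* No agent has more than $|F|^{\Lambda+4}$ actions, and
$$(2b+3)(3b2^b+4)\le25b^22^b\le32\cdot4^b\le\log\alpha.$$
Also $|X_m|\le(4t+1)|F|(18tb+1)^{3b}$, so Proposition 1 gives the stated number of states.

A circuit of size $\mathrm{poly}(tb)$ maps a formula to a position with $c=0$. At that position, in any $\varepsilon$-equilibrium, the field $y$ of $l_{4t}$ equals the parity with probability at least $0.99$. By Observation 2, the equilibrium has size $2^{\Omega(tb)}=(\log\alpha)^{\Omega(d)}$. ■

The construction explains the base of the exponential. An action has room for a polynomial whose degree is a fixed power of $\log\alpha$, and one random test is enough to enforce all of its values. Each level of a hierarchy can therefore be made to add up that many possible futures.

### 4.3. Cyclic Dependency Graphs

On a path, each act of anticipation uses up an agent. On a cycle, an agent can anticipate a relayed copy of its own action, so the reasoning can continue for exponentially many rounds. We use the ancestors of the cycle as memory for such a computation.

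**Definition 4** *Let $T$ be a tree of agents with a distinguished* hub. *A* machine *on $T$ consists of independent Markov chains, one per agent, each containing a copy of a program counter. The counter selects an agent, the* speaker, *and a bit of its state, the* signal. *The signal and the hub's state determine a* label *in $\{0,1,\exists,\forall\}$. A joint state with agreeing counters has one successor or two equally likely ones.*

The *value* of a state is its label if that is 0 or 1. Otherwise it is the OR (for $\exists$) or the AND (for $\forall$) of the values of its successors. The value is defined when this recursion terminates, and the depth of the recursion is the state's *rank*.

**Proposition 3** *For every $\mathcal L\in\mathrm E$ there is a constant $C$ with the following property. For every $\ell$ and every tree on $t$ agents, there is a machine with $|X_m|\le C\ell\,2^{C\ell/t}$ in which each $\omega\in\{0,1\}^\ell$ has a starting state of value $\mathbf 1[\omega\in\mathcal L]$. Each bit of that state is a constant or a bit of $\omega$. At states labeled $\exists$, only the hub's chain is random.*

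**Proof:** The class E equals alternating linear space [4]. So $\mathcal L$ is decided by a one-tape alternating Turing machine that uses $O(\ell)$ cells, has two moves at each step, and halts on every branch. Encode a configuration with a constant number of bits per cell, marking the head and its state in the scanned cell. Given the move, the new content of a cell depends only on that cell and its neighbors.

A controller with constant workspace can perform one step as follows. It chooses one bit existentially and one universally. It then sweeps the tape and rewrites each cell, using the chosen bit that matches the type of the head's state. If it meets a halting state, it records the verdict. This is a fixed program of $O(\ell)$ instructions, repeated forever. Each instruction is a choice, an update of the workspace, or a copy of one bit between the tape and the workspace.

Divide the tape bits evenly among the agents and give the workspace to the hub. A choice is a coin flip in the workspace, labeled $\exists$ or $\forall$. An update is a deterministic step labeled $\forall$. Once a verdict is recorded, it is the label.

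A copy takes two rounds labeled $\forall$. In the first, the destination bit is replaced by a fair coin. In the second, the tape bit is the signal, and the label becomes 1 if it differs from the workspace bit. A wrong guess thus has value 1 and drops out of the AND, leaving the value after a correct copy. In all other rounds the hub is the speaker and the signal is ignored. The value of the starting state is therefore the verdict of the Turing machine. ■

We will take
$$\ell=\Big\lfloor\frac{t\log q}{3C}\Big\rfloor,\qquad q\ge\max(t^3,q_0).\tag{3}$$
Then $|X_m|\le q^{2/3}\log q$. For large $q_0$, this leaves room within $q$ states for the constant overhead of Proposition 1 when the number of actions is bounded.

**Proof of Theorem 1.3:** Choose a hub $h$ on a cycle with $|\mathcal E_h^-|=k$, and let $h^-$ precede it on that cycle. Let $T$ be a spanning tree of $\mathcal E_h^-$ directed toward $h$. Use the machine for the language of Assumption 1.2, with $t=k$ in (eq. 3).

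Each agent of $T$ other than $h$ plays two bits $(z,y)$. If it is on the tree path from the speaker to $h$, it scores a point when $z$ matches its predecessor's $z$, or the signal if it is the speaker. If it is on the cycle, it scores a point when $y$ matches the $y$ of its predecessor on the cycle.

The hub plays one bit $y$. Let $\tilde\lambda$ be the label computed from its state and the $z$ reported to it, or from the signal itself if it is the speaker. Its score is
$$y\,\big(y'_{h^-}-\theta(\tilde\lambda)\big),\qquad \theta(1)=-1,\quad\theta(\exists)=\tfrac14,\quad\theta(\forall)=\tfrac34,\quad\theta(0)=2,$$
where $y'_{h^-}$ is played in the next round.

Fix a sound profile. The two bits of a relay are scored separately, so the relay argument of Section 3.3 applies to each. In particular, $\tilde\lambda$ is the true label $\lambda$ with probability at least $1-\delta$, and $|\mathbb E\,\theta(\tilde\lambda)-\theta(\lambda)|\le3\delta$.

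We show by induction on rank that, at every position over a state of value $v$, both $h$ and $h^-$ play $y=v$ with probability at least $1-\delta$. The hub's action 0 scores 0. Its action 1 has expected score $P-\mathbb E\,\theta(\tilde\lambda)$, where $P$ is the probability that $y'_{h^-}=1$ after that action.

- If $\lambda=1$, this score is at least $1-3\delta$. If $\lambda=0$, it is at most $-1+3\delta$.
- If $\lambda=\exists$, induction gives $P\ge(1-\delta)/2$ when $v=1$, and $P\le\delta$ when $v=0$.
- If $\lambda=\forall$, it gives $P\ge1-\delta$ when $v=1$, and $P\le(1+\delta)/2$ when $v=0$.

In every case the action $1-v$ loses at least $1/4-4\delta>1/8$, so it is bad. The relay around the cycle extends the conclusion to $h^-$.

By Proposition 1, the hub's circuit in any $\varepsilon$-equilibrium decides the language on inputs of length $\ell$ with error at most $\delta$. Its size is therefore $2^{\Omega(\ell)}=q^{\Omega(k)}$. ■

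With $t=\ell$ agents on a directed ring, the construction takes polynomial time. Since E contains EXP-complete languages, it is EXP-hard to estimate an equilibrium action probability on a ring to within $1/4$. This rules out deterministic polynomial time without any assumption.

A cycle with few ancestors leaves the solution compact but makes it hard to find. For flat games this is known [6, 9, 11], and the reduction in [11] starts from the same problem as ours. We need a version that works on any given cycle, with either type of edge.

**Proposition 4** *Let $G$ be any fixed graph with a cycle, and let $\varepsilon\le\varepsilon_0$. Finding circuits for an $\varepsilon$-equilibrium of a problem on $G$ with four actions per agent is PPAD-hard under randomized reductions.*

**Proof:** We reduce from Pure-Circuit, which is PPAD-complete [7]. Each of its nodes is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. A NOR gate must output 1 if both inputs are 0, and 0 if either is 1. A PURIFY gate has one input and two outputs. At least one output must be a bit, and both must equal the input if that is a bit.

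Choose a hub on the cycle. Its chain moves from a node to a uniformly chosen input of that node's gate. The hub plays $(z,y)$, and the other agents on the cycle relay $z$ to its predecessor $h^-$. Two actions are permitted at each node:

- At the output of a NOR gate, $(0,1)$ and $(1,0)$, with price $\theta=1/4$.
- At the outputs of a PURIFY gate, $(1,1)$ and $(0,0)$, with $\theta=1/4$ at the first output and $\theta=3/4$ at the second.

Put $f=-\theta y$ for permitted actions, $f=-3$ for the others, and $g=y\,z'_{h^-}$. Actions that are not permitted are bad. The hub is the only bettor, so there are four positions over each node.

Given circuits for an equilibrium, estimate the law of the hub's $z$ at every position to within $0.05$. Assign a bit $v$ to a node if $z=v$ has estimated probability at least $0.9$ at all four positions, and assign $\bot$ otherwise. If a node receives $v$, soundness makes $h^-$ play $v$ there with probability at least $1-\delta$. Conversely, a node receives $v$ if all actions with $z\ne v$ are bad at its four positions.

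At a NOR output, the action $(0,1)$ scores at most $\delta-1/4$ if both inputs receive 0. It scores at least $(1-\delta)/2-1/4$ if either receives 1. The action $(1,0)$ scores 0, so the gate is satisfied.

For a PURIFY gate, let $P$ be the probability that $h^-$ plays 1 at the input node when the recorded action is $(1,1)$. The action $(1,1)$ scores $P-1/4$ at every position over the first output, and $P-3/4$ at every position over the second. One of these has absolute value at least $1/4$, so that output receives a bit. If the input receives $v$, then $|P-v|\le\delta$ and both outputs receive $v$. ■

### 4.4. Classes of Graphs

**Proof of Theorem 2:** Since $n,q,\alpha=O(N)$, the stated conditions make (eq. 1) polynomial. This gives sufficiency in both parts.

If $k$ is unbounded on $\mathcal G$, apply Theorem 1.3 with $q=n^3$. The problems have length $\mathrm{poly}(n)$, and their equilibria have size $n^{\Omega(k)}$.

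If $d$ is not $O(\log n/\log\log n)$, apply Theorem 1.2 with $\alpha=n$ to a subpath of $d'=\min(d,\lfloor\log n\rfloor)$ agents. The problems again have length $\mathrm{poly}(n)$. Their equilibria have size $(\log n)^{\Omega(d')}$, which no polynomial bounds. For bounded action sets, use $\alpha=\alpha_0$ and the whole path, which gives size $2^{\Omega(d)}$.

Finally, a polynomial-time algorithm produces circuits of polynomial size, so it requires the same bound on depth. By Proposition 4, it also requires every graph in $\mathcal G$ to be acyclic. ■

## 5. Exact Solutions and Social Welfare

We now show that approximation is essential to Theorem 1.1. For self-interested agents on an acyclic graph, let $t=\max_m|\mathcal E_m^-|$. For a team that maximizes the sum of its rewards, let $t$ be the size of the largest connected component, ignoring directions. The tables of [8] give exact solutions of size $\mathrm{poly}(N)q^t$ in both cases.

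Simulating alternation by a factored MDP is a known technique [19]. What the next result adds is that every graph supports the simulation.

**Proposition 5** *Under Assumption 1.2, for either criterion, every such $G$ and every $q\ge\max(t^3,q_0)$, there is a problem on $G$ with at most eight actions and $q$ states per agent whose exact solutions all have size $q^{\Omega(t)}$.*

**Proof:** Take a tree on the $t$ agents. For self-interested agents, direct it toward a hub $h$ with $|\mathcal E_h^-|=t$. For a team, any spanning tree and hub will do.

Let $\mathcal L$ be the hard language, and apply Proposition 3 and (eq. 3) to $\{(v,\omega):v=\mathbf 1[\omega\in\mathcal L]\}$. Store $v$ at the hub, and add an initial round labeled $\exists$ that sets it. The starting state has value 1, and so does exactly one of its two successors.

Implement rounds as in Proposition 1, with the following actions and rewards. Every agent in the tree reports a bit $z$. The hub also plays a bit that replaces its coin in existential choices. It is initially *active*, and a third bit lets it quit permanently. In phase 2, an agent receives 1 unless it is penalized, in which case it receives 0. There are three penalties:

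- The speaker is penalized if its $z$ differs from the signal.
- If two consecutive agents on the path from the speaker to the hub report different bits, the head of the tree edge between them is penalized.
- An active hub is penalized if the label computed from its own $z$ is 0, or if it quits when that label is not 1.

Suppose that the reports on the path are truthful. From a state of value 1, the hub can avoid all penalties by choosing successors of value 1 and quitting at label 1. From a state of value 0, an active hub is either penalized at once or moves with positive probability to a state of value 0 and smaller rank. It is therefore eventually penalized with positive probability.

A team can avoid all penalties from the starting state, so an optimal team does, and its reports are then truthful. For self-interested agents, induction from the leaves shows that each agent other than the hub can avoid all penalties by reporting truthfully, and hence does so in an exact equilibrium. The hub can then avoid all penalties as well.

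Under either criterion, the hub's first choice must be $v=\mathbf 1[\omega\in\mathcal L]$. Its circuit thus decides $\mathcal L$ on inputs of length $\Omega(t\log q)$. ■

For exact solutions, then, no representation improves on the tables of [8] by more than a constant factor in the exponent.

## 6. Conclusions

We have determined which dependency graphs let self-interested agents keep their policies compact, and which let them compute those policies efficiently. Exact solutions are exponential in the number of ancestors. Approximate ones are exponential only in the depth and in the number of ancestors of a cycle. The classification does not depend on the types of the edges. In particular, it holds when all transitions are independent, and also when each reward depends only on the agent's own state.

The lower bounds on size are conditional, and they concern policies that are nearly optimal from every state. We have not tried to optimize $\varepsilon_0$ or $\alpha_0$. Three questions remain open: whether deterministic policies can attain (eq. 1) on acyclic graphs, what the classification is when local state spaces have constant size, and how large the circuits for approximately optimal team policies must be on each graph.
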